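# How Far Can a Federated Update Be Enlarged? Tight Round Complexity of Normalized Update Reaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, averaging heterogeneous client updates shortens the global update. FedMRUR (An et al., NeurIPS 2023) restores its length with a gain $d_t\ge1$ and returns the result to the clients as momentum. We study this scheme and all gains $\phi(d_t)$ with $\phi(1)=1$, $\phi$ nondecreasing and $\phi(d)/d$ nonincreasing. Our setting is smooth nonconvex optimization with heterogeneity at most $\sigma$, exact gradients, full participation, a fixed momentum weight $\beta<1$ and no manifold regularizer.

The worst-case behavior changes sharply at gain $1/\beta$. If $\sup\beta\phi<1$, reaching a small gradient norm $\epsilon$ takes $\Theta(\phi(\sigma/\epsilon)\epsilon^{-2})$ rounds. If $\sup\beta\phi>1$, it takes $\Theta(\sigma^2\epsilon^{-4})$ rounds. Thus FedMRUR needs $\Theta(\epsilon^{-4})$ rounds with momentum and $\Theta(\epsilon^{-3})$ without, while plain averaging needs $\Theta(\epsilon^{-2})$. The lower bounds hold for any number $N\ge2$ of clients, any number $K$ of local steps of size at most $1/(KL)$ on $L$-smooth losses, any sharpness-aware perturbation radius, and any predetermined server step-size schedule. We also determine the exact long-run error floor of every such gain. Finally, with one local step and tuned momentum, clipping the gain below the threshold gives linear speedup under client sampling and gradient noise.

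## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. When their data differ, the local updates can be almost orthogonal [5], and their average is much shorter than a typical update. A natural response is to stretch the average.

FedMRUR [1] multiplies the average of the updates $u_i$ by $d_t=\sum_i\|u_i\|/\|\sum_i u_i\|$. Its main theorem asserts that the squared gradient norm decays as $O(1/\sqrt{SKT})$, with $S$ participating clients, $K$ local steps and $T$ rounds. Since $\sum_t d_t$ replaces $T$ in the underlying bound, a larger gain appears to give a better guarantee.

We ask what can be guaranteed when both the hyperparameters and the gain rule may be redesigned. The difficulty is that the stretched update becomes the next round's momentum, with weight $\beta$. The old momentum is therefore multiplied by $\beta\phi(d_t)$, which heterogeneity can hold above one. Our contributions are as follows.

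- **Tight round complexity.** For exact gradients, full participation, fixed momentum and small $\epsilon$, we determine the complexity of each gain rule in the class above, except when $\sup\beta\phi=1$ (Theorem 1). For FedMRUR with momentum, the rate $T^{-1/2}$ cannot be improved even without noise, and neither $S$ nor $K$ gives a speedup.
- **Exact error floor.** In the same setting, we compute the smallest long-run gradient norm that a non-summable schedule can guarantee (Theorem 2). For FedMRUR it equals $\beta\sigma$. Consequently, Theorem 1 of [1] does not hold as stated.
- **A safe amount of enlargement.** With client sampling, noise and one local step, gains slightly below $1/\beta$ retain linear speedup in $S$ when the momentum is tuned (Theorem 3).

## 2 Related Work

FedMRUR combines its aggregation rule with the client-level momentum of FedCM [16] and the sharpness-aware minimization (SAM) of MoFedSAM [14].

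**Aggregation scheme.** Rescaling the average to the mean client norm appeared earlier in FedNNNN [13]. Its momentum-free version is our case $\beta=0$, $\phi(d)=d$. FedExP [9] uses a gain of quadratic growth, which lies outside our class, and has a nonconvex upper bound for exact gradients and full participation. Extrapolated proximal methods are analyzed under interpolation in [11]. These works do not feed the gain back into the local steps.

**Momentum and heterogeneity.** Cheng et al. [6] prove that FedCM needs $O(\epsilon^{-2})$ rounds with exact gradients and full participation. This is the benchmark for our setting. Recent negative results concern momentum under cyclic participation [17], the bias of local updates [15], and nonlinear transformations applied before averaging [18].

**Lower bounds.** The first-order complexity of finding stationary points is $\Theta(\epsilon^{-2})$ with exact gradients [4] and $\Theta(\epsilon^{-4})$ with noisy gradients [3]. Lower bounds for convex heavy-ball methods appear in [8, 12]. Our technique is closest to that of Drori and Shamir [7], who prove an $\Omega(\epsilon^{-4})$ bound for SGD with arbitrary step sizes. We borrow their ideas of raising the objective between iterates and of selecting a bad run by the intermediate value theorem. Opposing linear terms are a standard model of heterogeneity [10], and spurious fixed points of SAM are also known [2].

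The $\epsilon^{-4}$ bounds above are caused by noise and weaken as more gradients are averaged. Ours is deterministic and independent of the number of clients. We know of no earlier matching bounds for normalized reaggregation.

## 3 Methodology

### 3.1 Problem setup

There are $N\ge2$ clients, and the objective is $F=\frac1N\sum_iF_i$. Fix $\alpha\in(0,1]$ and let $\beta=1-\alpha$. Except in Theorem 3, all clients participate and compute exact gradients.

**Notations.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $g^t=\nabla F(w^t)$. A *query* is a point at which a client evaluates a gradient.

### 3.2 Reaggregation with a general gain

A *gain rule* is a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ such that $\phi(1)=1$ and $\phi(d)/d$ is nonincreasing. It is continuous and satisfies $1\le\phi(d)\le d$. Plain averaging is $\phi\equiv1$, and FedMRUR is $\phi(d)=d$.

> **Algorithm 1.** Set $m^0=0$. In round $t=0,1,\dots$:
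>
> 1. Each participating client sets $y_i^0=w^t$ and, for $k=0,\dots,K-1$, computes
> $$G_i^k=\nabla F_i\Big(y_i^k+\rho\frac{\nabla F_i(y_i^k)}{\|\nabla F_i(y_i^k)\|}\Big),\qquad y_i^{k+1}=y_i^k-\eta_l(\beta m^t+\alpha G_i^k).$$
> 2. It sends $u_i^t=(w^t-y_i^K)/(\eta_lK)=\beta m^t+\frac\alpha K\sum_kG_i^k$.
> 3. The server forms the mean $u^t$ of these vectors and sets
> $$d_t=\frac{\sum_i\|u_i^t\|}{\|\sum_iu_i^t\|},\qquad m^{t+1}=\phi(d_t)u^t,\qquad w^{t+1}=w^t-\eta_tm^{t+1}.$$

We read $0/\|0\|$ as $0$. If $u^t=0$, we set $d_t=1$, so the model stays in place, as in [13]. A *tuning* consists of $K\ge1$, $\rho\ge0$, $0<\eta_l\le1/(KL)$ and a positive sequence $(\eta_t)$, all fixed before the run. Here $L$ is the smoothness constant. The step-size conditions in the appendix of [1] imply this bound on $\eta_l$.

**Loop gain and error floor.** With $\sigma$ the heterogeneity bound defined below, put

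$$B=\sup_{d\ge1}\beta\phi(d),\qquad \Gamma=\sigma\sup_{d>1}\frac{(\beta\phi(d)-1)_+}{\sqrt{d^2-1}}.$$

**Remark 1.** The sign and the factor $1/(\eta_lK)$ in step 2 follow the appendix of [1]. Its pseudocode omits the factor and has the opposite sign. Its manifold regularizer is constant when the representation layers are frozen, a case allowed by its assumptions. Our lower bounds therefore apply to FedMRUR with the regularizer. Our upper bounds concern Algorithm 1 as written.

## 4 Convergence Analysis

An *instance* is a family $(F_i)$ and a starting point satisfying the following assumptions, with $L,\sigma,D>0$.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** For all $w$, $\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 3.** $F(w^0)-\inf F\le D$.

The round complexity is

$$T^*(\epsilon)=\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \inf\{t:\|\nabla F(w^t)\|<\epsilon\}.$$

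The tuning may depend on $N,L,\sigma,D,\epsilon,\alpha$ and $\phi$. Only one good iterate is required, so lower bounds on $T^*$ also apply to every weighted average of the gradient norms.

**Proof sketch.** We place the heterogeneity in directions on which $F$ does not depend along the run. When $B>1$, it sustains a momentum of size $\Theta(\sigma)$, which a gradient of size $\epsilon$ needs order $\sigma/\epsilon$ rounds to turn. Suppose the schedule lets the iterate travel a large multiple of $\epsilon/L$ in that time. We can then rotate the gradient, without letting it become small, until the iterate is moving exactly uphill. It keeps doing so forever. If the schedule has no such window, its steps average $O(\epsilon^2/(L\sigma^2))$ after an initial block, and it is slow on identical clients. Full proofs are in Appendix A.

**Theorem 1 (round complexity).** *Fix $\alpha$ and a gain rule $\phi$ with $B\ne1$. There is $c>0$ such that, for all $N\ge2$ and $0<\epsilon\le c\min\{\sigma,LD/\sigma\}$,*

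$$T^*(\epsilon)=\begin{cases}\Theta\big(LD\,\phi(\sigma/\epsilon)/\epsilon^2\big),&B<1,\\[2pt] \Theta\big(LD\,\sigma^2/\epsilon^4\big),&B>1.\end{cases}$$

*The constant $c$ and the implicit constants depend only on $\alpha$ and $\phi$. The lower bounds use dimension at most four. The upper bounds use $K=1$, $\rho=0$ and a constant step size.*

**Theorem 2 (exact error floor).** *Fix $\alpha$, a gain rule $\phi$ and $N\ge2$.*

*(a) Let $0<\gamma<\Gamma$. For every tuning with $\sum_t\eta_t=\infty$, there is an instance with convex clients on which $\|g^t\|=\gamma$ for all large $t$ and $F(w^t)\to+\infty$.*

*(b) If $K=1$, $\rho=0$, $\eta_t\le\alpha/(4L)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\liminf_t\|g^t\|\le\Gamma$ on every instance.*

Above the threshold, the method can therefore visit an approximately stationary point, but cannot be guaranteed to stay near one.

**Remark 2.** Theorem 1 of [1] allows $S=N$. It bounds the $d_t$-weighted average of $\|g^t\|^2$ by a term that vanishes as $T\to\infty$, plus a quantity $\Phi$ that vanishes with the two learning rates. Take $0<\alpha<1$, $0<\gamma<\beta\sigma$, and admissible constant rates with $\Phi<\gamma^2$. On the instance of Theorem 2(a), the weighted average tends to $\gamma^2$, contradicting that bound. The proof in [1] treats the momentum as approximately equal to the gradient. On our instance the two eventually point in opposite directions.

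**Theorem 3 (linear speedup below the threshold).** *Suppose each round samples $S$ clients uniformly and independently of the past. Given the past and the sample, let their stochastic gradients be independent and unbiased, with variance at most $\sigma_l^2$. Let $\alpha\le1/2$ and $B\le1-\delta\alpha$ for some $\delta\in(0,1]$. With $K=1$, $\rho=0$ and $\eta_t=\delta\alpha/(4L)$,*

$$\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le\frac{100LD}{\delta^2\alpha T}+\frac{26\alpha V}{\delta},\qquad V=\frac{\sigma^2+\sigma_l^2}{S}.$$

**Remark 3.** The rule $\phi(d)=\min\{d,1+\alpha/2\}$ satisfies the hypothesis with $\delta=1/2$. Taking $\alpha=\min\{1/2,\sqrt{LD/(VT)}\}$ gives the rate $O(\sqrt{LDV/T}+LD/T)$. In contrast, clipping at $(1+\delta\alpha)/\beta$ gives $\Gamma^2\ge\delta^2\alpha\sigma^2/16$. Crossing the threshold thus removes the factor $1/S$ from the worst-case long-run error.

## 5 Evaluation of Specific Rules

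The function $(\beta d-1)/\sqrt{d^2-1}$ is increasing, since its derivative has the sign of $d-\beta$. Theorems 1 and 2 give the following values.

| Rule | Condition | Order of $T^*(\epsilon)$ | Floor $\Gamma$ |
|---|---|---|---|
| Averaging, $\phi\equiv1$ | any $\beta<1$ | $LD/\epsilon^2$ | $0$ |
| Clipped, $\min\{d,M\}$ | $\beta M<1$ | $LD/\epsilon^2$ | $0$ |
| Power, $d^p$ with $0<p<1$ | $\beta=0$ | $LD\sigma^p/\epsilon^{2+p}$ | $0$ |
| FedMRUR | $\beta=0$ | $LD\sigma/\epsilon^3$ | $0$ |
| Clipped, $\min\{d,M\}$ | $\beta M>1$ | $LD\sigma^2/\epsilon^4$ | $\sigma\frac{\beta M-1}{\sqrt{M^2-1}}$ |
| FedMRUR | $\beta>0$ | $LD\sigma^2/\epsilon^4$ | $\beta\sigma$ |

The experiments of [1] use $\alpha=0.1$, for which the threshold is $10/9$. Clipping at $1.11$ gives exponent two, and clipping at $1.12$ gives exponent four.

## 6 Conclusion

With exact gradients and full participation, no gain rule in our class improves the worst-case order of plain averaging. Once the gain can exceed the inverse momentum weight, the complexity becomes $\Theta(\epsilon^{-4})$ and a positive error floor appears. More clients, local steps and step-size scheduling do not remove this loss.

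**Limitations.** For $B=1$, our proofs give only $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-4})$. We do not determine the sharp dependence on $\alpha$, or treat schedules that react to the run. The lower bounds use full participation, and those for $B>1$ rely on exact alignment of momentum and gradient. They do not contradict the empirical results of [1].

## A Proof for Convergence Analysis

Section A.1 proves the upper bounds. Section A.2 introduces the hard instances and proves Theorem 2(a). Sections A.3 and A.4 prove the lower bounds of Theorem 1.

### A.1 Upper bounds

Here $K=1$, $\rho=0$ and $\phi_t=\phi(d_t)$. We write $u^t=\beta m^t+\alpha(g^t+\xi^t)$, where $\xi^t=0$ except in Theorem 3.

**Lemma 4.** *With exact gradients and full participation,*

$$(d_t^2-1)\|u^t\|^2\le\alpha^2\sigma^2,\qquad(\beta\phi_t-1)_+\|u^t\|\le\alpha\Gamma.\tag{1}$$

*If all $\eta_t\le\alpha/(4L)$, then also $\max\{\|m^t\|,\|m^{t+1}\|\}\le2\|g^t\|+3\sigma$.*

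*Proof.* By Jensen's inequality and Assumption 2,
$$d_t^2\|u^t\|^2\le\frac1N\sum_i\|u_i^t\|^2\le\|u^t\|^2+\alpha^2\sigma^2.$$
This gives (1), and also $\|m^{t+1}\|\le\|u^t\|+\alpha\sigma$.

Put $Z_t=2\|g^t\|+3\sigma$ and suppose $\|m^t\|\le Z_t$, as holds at $t=0$. Then
$$\|m^{t+1}\|\le\beta Z_t+\alpha(\|g^t\|+\sigma)\le(1-\alpha/2)Z_t.$$
Smoothness gives $Z_{t+1}\ge Z_t-2L\eta_t\|m^{t+1}\|\ge(1-\alpha/2)Z_t$, which closes the induction. ∎

**Lemma 5.** *For a constant step $\eta$, let $\mathcal L_t=F(w^t)+\frac{\eta\beta}{2\alpha}\|m^t\|^2$. Then*

$$\frac{2\alpha}{\eta}(\mathcal L_t-\mathcal L_{t+1})\ge\phi_t\Big[(1-\beta\phi_t-\alpha L\eta\phi_t)\|u^t\|^2+\alpha^2\|g^t\|^2\Big]+\beta\|m^t\|^2-\phi_t\|\beta m^t+\alpha\xi^t\|^2.$$

*Proof.* Smoothness gives $F(w^{t+1})\le F(w^t)-\eta\phi_t\langle g^t,u^t\rangle+\frac L2\eta^2\phi_t^2\|u^t\|^2$. Substitute $m^{t+1}=\phi_tu^t$ and
$$2\alpha\langle g^t,u^t\rangle=\|u^t\|^2+\alpha^2\|g^t\|^2-\|\beta m^t+\alpha\xi^t\|^2.\qquad∎$$

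**Proof of Theorem 1, upper bounds.** Let $\epsilon\le\sigma/2$, and consider the rounds before $\|g^t\|$ first drops below $\epsilon$.

Suppose $B<1$. Put $\bar\phi=\phi(\sigma/\epsilon)$ and $\eta=(1-B)/(4L\bar\phi)$. The last two terms in Lemma 5 have a nonnegative sum. If $d_t\le\sigma/\epsilon$, the coefficient of $\|u^t\|^2$ is nonnegative too. Otherwise $d_t>2$ and $\phi_t\le\bar\phi\,d_t\epsilon/\sigma$, so (1) gives
$$\alpha L\eta\phi_t\|u^t\|^2\le\frac{d_t\epsilon}{4\sigma}\cdot\frac{4\alpha^2\sigma^2}{3d_t^2}\le\frac{\alpha^2\epsilon^2}3.$$
In both cases $\mathcal L_t-\mathcal L_{t+1}\ge\eta\alpha\epsilon^2/3$. Hence $T^*\le12LD\bar\phi/(\alpha(1-B)\epsilon^2)$.

For arbitrary $B$, take $\eta=\alpha\epsilon^2/(25L\sigma^2)$. Lemma 4 gives $\|m^{t+1}\|\le5(\sigma/\epsilon)\|g^t\|$, so $L\eta\|m^{t+1}\|^2\le\alpha\|g^t\|^2$. Suppose $\langle g^t,m^t\rangle\ge0$, as holds at $t=0$. Then $\langle g^t,m^{t+1}\rangle\ge\alpha\|g^t\|^2$. By smoothness,
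$$\langle g^{t+1},m^{t+1}\rangle\ge0,\qquad F(w^{t+1})\le F(w^t)-\eta\alpha\epsilon^2/2.$$
Induction gives $T^*\le50LD\sigma^2/(\alpha^2\epsilon^4)$. ∎

**Proof of Theorem 2(b).** Suppose $\|g^t\|\ge\gamma>\Gamma$ for all large $t$, and consider only such $t$. Put $\kappa=2+3\sigma/\gamma$, $\hat g^t=g^t/\|g^t\|$ and $c_t=\langle u^t,\hat g^t\rangle$. Fix $\alpha'\in(\alpha\Gamma/\gamma,\alpha)$.

We have $\|\hat g^{t+1}-\hat g^t\|\le2L\eta_t\|m^{t+1}\|/\|g^{t+1}\|$. With Lemma 4 this gives, for large $t$,
$$c_{t+1}\ge\beta\phi_tc_t+(\alpha-2L\kappa^2\eta_t)\|g^{t+1}\|\ge\beta\phi_tc_t+\alpha'\|g^{t+1}\|.$$
If $c_t<0$, then $\beta\phi_tc_t\ge c_t-\alpha\Gamma$ by (1), so $c_t$ increases by at least $\alpha'\gamma-\alpha\Gamma>0$. Thus $c_t$ eventually becomes nonnegative, and afterwards $c_t\ge\alpha'\|g^t\|$. It follows that
$$F(w^{t+1})\le F(w^t)-\eta_t(\alpha'-L\kappa^2\eta_t/2)\|g^t\|^2.$$
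Since $\eta_t\to0$ and $\sum\eta_t=\infty$, this contradicts Assumption 3. ∎

**Proof of Theorem 3.** Given the past, $\xi^t$ has mean zero and second moment at most $V$. Since $\phi_t\le1/\beta\le2$,
$$\mathbb E\big[\phi_t\|\beta m^t+\alpha\xi^t\|^2\big]\le\beta\,\mathbb E\|m^t\|^2+2\alpha^2V.$$
Also $1-\beta\phi_t-\alpha L\eta\phi_t\ge\delta\alpha/2$. Summing Lemma 5 yields
$$U:=\sum_{t<T}\mathbb E\|u^t\|^2\le\frac{16LD}{\delta^2\alpha}+\frac{4\alpha VT}\delta.$$

We finish with the usual momentum tracking argument, as in [6]. The error $\omega^t=u^t-g^t$ satisfies
$$\omega^{t+1}=\beta\omega^t+\chi^t+\alpha\xi^{t+1},\qquad\chi^t=\beta(\phi_t-1)u^t+\beta(g^t-g^{t+1}).$$
Here $\|\chi^t\|\le(\alpha+L\eta)\|u^t\|\le\frac54\alpha\|u^t\|$. By convexity of the squared norm,
$$\mathbb E\|\omega^{t+1}\|^2\le\beta\,\mathbb E\|\omega^t\|^2+2\alpha\,\mathbb E\|u^t\|^2+\alpha^2V.$$
As $\mathbb E\|\omega^0\|^2\le2LD+\alpha^2V$, we get $\sum_{t<T}\mathbb E\|\omega^t\|^2\le2LD/\alpha+2U+\alpha VT$. Therefore $\sum_{t<T}\mathbb E\|g^t\|^2\le6U+4LD/\alpha+2\alpha VT$, which gives the claim. ∎

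### A.2 Symmetric instances and the error floor

Let $e_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$, so that $\sum_ie_i=0$. Given an $L$-smooth *profile* $P(x,\zeta)$ with $\zeta\in\mathbb R$, define
$$F_i(x,z)=P(x,\langle e_i,z\rangle),\qquad z\in\mathbb R^2,\qquad w^0=0.$$
These functions are $L$-smooth.

Suppose $w^t$ and $m^t$ have zero $z$-part. Then every client performs the same local run on $P$, with $z=\zeta e_i$. The $z$-parts of the updates cancel, so the property persists. We therefore identify $w^t,m^t,u^t$ with their $x$-parts, and write $x^t$ for $w^t$. The true gradient is $g^t=\nabla_xP(x^t,0)$.

Let $(\bar g^t,\bar b_t)$ be the mean of $\nabla P$ over the $K$ perturbed points of round $t$. Then $u^t=\beta m^t+\alpha\bar g^t$. If $u^t\ne0$ and $\bar b_t=b$, then $m^{t+1}$ has the direction of $u^t$ and length $h(\|u^t\|)$, where
$$h(r)=r\,\phi\big(\sqrt{1+\alpha^2b^2/r^2}\big).$$
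The function $h$ is nondecreasing. Indeed, $h(r)=\sqrt{r^2+\alpha^2b^2}\,\phi(d)/d$ with $d=\sqrt{1+\alpha^2b^2/r^2}$, and $d$ is nonincreasing in $r$.

**Lemma 6 (self-sustained momentum).** *Fix $b>0$ and $d>1$ with $q=\beta\phi(d)>1$. Put*
$$r_*=\frac{\alpha b}{\sqrt{d^2-1}},\qquad v_*=\phi(d)r_*,\qquad G_*=\frac{b(q-1)}{\sqrt{d^2-1}}.$$

*(a) We have $h(r_*)=v_*$, and $\beta h(r)\ge q\min\{r,r_*\}$ for all $r>0$.*

*(b) If $\bar b_t=b$, $\|m^t\|\ge v_*$ and $\|\bar g^t\|\le G_*$, then $\|m^{t+1}\|\ge v_*$. If in addition $\bar g^t$ is a real multiple of $m^t$, then $m^{t+1}$ is a positive multiple of $m^t$.*

*Proof.* At $r=r_*$, the argument of $\phi$ in $h$ equals $d$. For $r\le r_*$ it is at least $d$, and for $r\ge r_*$ we use the monotonicity of $h$. This proves (a). Part (b) follows from $\beta\|m^t\|-\alpha\|\bar g^t\|\ge\beta v_*-\alpha G_*=r_*>0$. ∎

**Proof of Theorem 2(a).** Take $b=\sigma$ and choose $d$ with $G_*\ge\gamma$. For $x\in\mathbb R$, a profile $P=f(x)+\sigma\zeta$ gives $F=f$ and satisfies Assumption 2 with equality.

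Let $\gamma_0=\min\{\gamma,\sqrt{LD}\}$. First run the algorithm with $f=f_0$, where
$$f_0'(x)=-\min\{\gamma_0,(\gamma_0-Lx)_+\}.$$
All $\bar g^t\le0$, and $\bar g^0<0$ because the first perturbed point has $x\le0$. Hence $u^t<0$ and $|u^{t+1}|\ge\beta h(|u^t|)$. By Lemma 6(a), $m^\tau\le-v_*$ for some $\tau$.

Choose $a>\gamma_0/L$ to the right of all queries made before round $\tau$, and set
$$f'(x)=f_0'(x)+\min\{\gamma,L(x-a)_+\}.$$
This $f$ is convex and $L$-smooth, with initial gap $\gamma_0^2/(2L)\le D$. The first $\tau$ rounds are unchanged. Since $|f'|\le G_*$, Lemma 6(b) gives $m^t\le-v_*$ for all $t\ge\tau$. Thus $x^t\to+\infty$, and $f'=\gamma$ far to the right. ∎

### A.3 Lemmas for the round lower bounds

Algorithm 1 commutes with the rescaling $F_i(w)\mapsto(L/\epsilon^2)F_i(\epsilon w/L)$, with the tuning rescaled accordingly. We may therefore assume that $L=\epsilon=1$, and that $\sigma$ and $D/\sigma$ exceed a large constant depending on $(\alpha,\phi)$. Fix an arbitrary tuning. We must force $\Omega(D\phi(\sigma))$ rounds in general, and $\Omega(D\sigma^2)$ rounds when $B>1$.

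**Lemma 7 (distant queries cause stalling).** *If $\rho\ge1$ or $\alpha(K-1)\eta_l\sigma\ge80$, some instance has $w^t=w^0$ and $\|g^t\|=1$ for all $t$.*

*Proof.* If $\rho\ge1$, give every client the function with derivative $(1-|x|)_+$. The perturbed gradient at $0$ vanishes, so nothing moves.

Otherwise let $b=40/(\alpha(K-1)\eta_l)$, which lies in $[40,\sigma/2]$. Let $\psi$ be odd with $\psi'(v)=\min\{1,(2-|v|/80)_+\}$. Then $|\psi|\le120$, and $\psi(v)=v$ on $[-80,80]$. For $\theta\in[0,1/8]$, take
$$P(x,\zeta)=b\zeta+\psi(x)(1+\theta\psi(\zeta)).$$
This profile is 1-smooth, with $|\partial_xP|\le16$ and $|\partial_\zeta P-b|\le15$. So $\|\nabla P\|\le\sigma$, which implies Assumption 2. Moreover $F(0)=0$, $|F|\le1920\le D$ and $g^0=1$.

In round $0$, the $k$th local iterate satisfies $|x|\le16$ and $-60k/(K-1)\le\zeta\le-20k/(K-1)$. Its perturbed point is within distance one, so $\partial_xP=1+\theta\zeta$ there. Hence $\bar g^0\le1-9\theta$. The value $\bar g^0$ is continuous in $\theta$, equals $1$ at $\theta=0$, and is negative at $\theta=1/8$. For some $\theta$ we get $u^0=0$, and round $0$ repeats forever. ∎

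From now on, assume that neither condition of Lemma 7 holds. Put
$$R=81/\alpha,\qquad b=\sigma/2.$$
If $\|\nabla P\|\le\sigma$ everywhere, then Assumption 2 holds, and $\|m^t\|\le\sigma$ by induction. Every query of round $t$ then lies within $\rho+(K-1)\eta_l\sigma\le R$ of $(x^t,0)$.

**Switching on heterogeneity.** Let $H$ be convex with $H'(v)=\min\{b,(b+v/R)_+\}$, and define
$$J_a(s,\zeta)=H(s-a+\zeta)-H(s-a).$$
We use three properties.

- The gradient of $J_a$ is $3/R$-Lipschitz, has norm at most $\sigma/\sqrt2$, and satisfies $|\partial_sJ_a|\le|\zeta|/R$.
- Its contribution to $F$ is nonnegative by Jensen's inequality, and has value and gradient zero at $z=0$.
- At all queries of round $t$, $\nabla J_a=0$ if $s^t\le a-(b+2)R$, and $\nabla J_a=(0,b)$ if $s^t\ge a+2R$.

**Lemma 8.** *Let $\mu\in[2,3]$ and let $\tau\ge0$ be an integer. For some $a$, the run on $P=-\mu s+J_a(s,\zeta)$ has $u^t<0$ for all $t$, satisfies $s^\tau=a+2R$, and obeys*
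$$s^\tau-s^{t'}\le\mu\sum_{t'\le t<\tau}\eta_t+\sigma R\qquad(0\le t'\le\tau).\tag{2}$$

*Proof.* At every query, $\partial_sP\le-\mu+1\le-1$. So $u^t<0$, and $s^t$ increases. No denominator in the algorithm vanishes, so $s^\tau$ is continuous in $a$. Since $0\le s^\tau\le\sigma\sum_{t<\tau}\eta_t$, the function $s^\tau-a$ takes the value $2R$.

For this $a$, let $t''\le\tau$ be the first time with $s^{t''}>a-(b+2)R$. Earlier rounds have $d_t=1$ and $|m^{t+1}|\le\mu$. Also $s^\tau-s^{t''}\le(b+4)R\le\sigma R$. Together these give (2). ∎

**Padding between iterates.** Consider a run with increasing positions $s^t$, two times $t'\le t''$, and a slope $\nu\in[0,4]$. Define $p$ to be zero to the left of $s^{t'}$ and constant to the right of $s^{t''}$, with
$$p'(s)=\min\big\{\nu,\ \big(\operatorname{dist}(s,\{s^{t'},\dots,s^{t''}\})/R-1\big)_+\big\}$$
in between. The derivative is $1/R$-Lipschitz and vanishes within $R$ of every iterate. Adding $p$ therefore does not change the run. Each gap between these iterates has $p'=\nu$ outside a set of length at most $10R$. Thus
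$$p(s)\ge\nu\big(s-s^{t'}-10R(t+1-t')\big)\quad\text{for }s\in[s^t,s^{t+1}],\ t'\le t<t''.\tag{3}$$

To *level off* a slope $-\mu$ after time $T$, we add the function that vanishes for $s\le s^T$ and has derivative $\min\{\mu,((s-s^T)/R-1)_+\}$. This changes no query up to round $T$. It limits the further decrease beyond $s^T$ to $\mu(1+\mu)R\le12R$.

Every profile below has a $10/R$-Lipschitz gradient of norm at most $\sigma/\sqrt2+8\le\sigma$, and $F(w^0)=0$. Only Assumption 3 remains to be checked.

### A.4 Proof of Theorem 1, lower bounds

#### The bound $\Omega(D\phi(\sigma))$ for every gain rule

Put $\bar\eta=40R/(\alpha\phi(\sigma))$ and $T=\lfloor D/(8\bar\eta)\rfloor$. Choose $\tau\in\{0,\dots,T\}$ minimizing $\sum_{t<\tau}(\eta_t-\bar\eta)$. Then
$$\sum_{t<\tau}\eta_t\le\bar\eta T,\qquad\sum_{\tau\le k<t}\eta_k\ge\bar\eta(t-\tau)\quad(\tau\le t\le T).$$
Apply Lemma 8 with $\mu=2$. For $t\ge\tau$ we have $\bar b_t=b$ and $|u^t|\ge2\alpha$, so
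$$|m^{t+1}|\ge h(2\alpha)\ge2\alpha\phi(\sigma/4)\ge\alpha\phi(\sigma)/2.$$
Consequently $s^t-s^\tau\ge20R(t-\tau)$ for $\tau\le t\le T$.

Pad between times $\tau$ and $T$ with $\nu=4$, and level off after $T$. By (3), $-2s+p(s)\ge-2s^\tau-40R$ on $[s^\tau,s^T]$. Using (2),
$$-\inf F\le2s^\tau+52R\le4\bar\eta T+2\sigma R+52R\le D.$$
The gradient norm equals $2$ for all $t\le T$. At least $T+1\ge\alpha D\phi(\sigma)/(320R)$ rounds are needed.

#### The bound $\Omega(D\sigma^2)$ when $B>1$

Fix $d$ with $q=\beta\phi(d)>1$. The quantities $r_*,v_*,G_*$ of Lemma 6 are fixed positive multiples of $\sigma$, so we may assume $G_*\ge5$. Put
$$\mu=2\sqrt2,\qquad n=\Big\lfloor\frac{\beta v_*}{32\alpha}\Big\rfloor=\Theta(\sigma),\qquad A=\frac{12R}{v_*}=\Theta(1/\sigma),\qquad j_{\max}=\Big\lfloor\frac D{18A}\Big\rfloor.$$
Block $j$ consists of rounds $jn,\dots,(j+1)n-1$. Call it *fast* if its step sizes sum to at least $A$. Block $0$ will be handled by padding.

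**Case 1: none of the blocks $1,\dots,j_{\max}$ is fast.** Use identical clients with $P=-\mu s$, so that $|m^t|\le\mu$. Let $T=(j_{\max}+1)n$. Pad between times $0$ and $n$ with $\nu=\mu$, and level off after $T$. The function $-\mu s+p(s)$ is nonincreasing, so (3) gives
$$-\inf F\le\mu(s^T-s^n)+10\mu Rn+12R\le8j_{\max}A+O(\sigma)\le D.$$
The gradient norm equals $\mu$ up to time $T\ge Dn/(18A)=\Omega(D\sigma^2)$.

**Case 2: some block among $1,\dots,j_{\max}$ is fast.** Let $j$ be the first such block, and put $\tau=(j-1)n$, $t_0=jn$ and $t_1=(j+1)n$. We construct an instance with $\|g^t\|\ge2$ for all $t$.

*Step 1: build up momentum.* Apply Lemma 8 with this $\tau$, and pad between times $0$ and $n$ with $\nu=\mu$. From round $\tau$ on, $\bar b_t=b$ and $\bar g^t=-\mu$. Lemma 6(a) gives
$$|u^{t_0-1}|\ge\min\{r_*,\alpha q^{n-1}\}=r_*$$
for large $\sigma$, because $n$ and $r_*$ are both $\Theta(\sigma)$. Hence $|m^{t_0}|\ge v_*$. We also have
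$$s^{t_0}-s^n\le\mu j_{\max}A+\sigma R+\sigma A.\tag{4}$$
For $j=1$ the left side is zero. For $j\ge2$, use (2) on blocks $1,\dots,j-2$, and $|m^t|\le\sigma$ on block $j-1$. None of these blocks is fast.

*Step 2: define the instance.* Let $x\in\mathbb R^2$ and $s=(x_1+x_2)/\sqrt2$, so that $-\mu s=-2x_1-2x_2$. The run of Step 1 now lies on the diagonal, with $x^{t_0}=(X,X)$ and $X>0$.

Let $\ell(v)=\min\{1,(v/R)_+\}$. For $\theta\in[1/2,2]$, define $f_1(0)=f_2(0)=0$ and
$$f_1'(v)=-2+4\,\ell(v-X-R),\qquad f_2'(v)=-2+(2+2\theta)\,\ell(v-X-4R).$$
Take
$$P_\theta(x,\zeta)=f_1(x_1)+f_2(x_2)+p(s)+J_a(s,\zeta).$$
Queries before round $t_0$ have $x_1,x_2\le X+R$. Those rounds are therefore unchanged, and they have $\|g^t\|=\mu$.

*Step 3: cross the fast block.* We claim that for $t_0\le t\le t_1$,
$$s^t\ge s^{t_0},\qquad\|m^t\|\ge v_*,\qquad\angle\big(-m^t,(1,1)\big)\le\frac{t-t_0}{4n}.$$
This holds at $t_0$. If it holds at $t<t_1$, round $t$ sees $p'=0$ and $\nabla J_a=(0,b)$, so $\|\bar g^t\|\le\sqrt{20}<5$. Lemma 6(b) preserves the bound on the length. The direction turns by at most
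$$\arcsin\frac{5\alpha}{\beta v_*}\le\frac{8\alpha}{\beta v_*}\le\frac1{4n}.$$
In particular $s^{t+1}>s^t$, which proves the claim.

Since $\cos(\pi/4+1/4)>1/2$, both coordinates of $-m^t$ lie in $[\|m^t\|/2,\|m^t\|]$. Summing the steps gives $x_2^t-X\le2(x_1^t-X)$. If $x_1^t-X\ge2R$, then $f_1'(x_1^t)=2$. Otherwise $x_2^t-X<4R$, and $f_2'(x_2^t)=-2$. Thus $\|g^t\|\ge2$ for $t_0\le t\le t_1$.

Because the block is fast, both coordinates of $x^{t_1}$ are at least $X+v_*A/2=X+6R$.

*Step 4: align the momentum.* By Step 3, the map $\theta\mapsto m_2^{t_1}/m_1^{t_1}$ sends $[1/2,2]$ into itself. It is continuous, because no denominator in the algorithm vanishes. Choose a fixed point $\theta$. Then $-m^{t_1}$ is a positive multiple of $(1,\theta)$.

Any round starting with both coordinates at least $X+6R$ has $\bar b_t=b$ and $\bar g^t=g^t=(2,2\theta)$. By Lemma 6(b) and induction, the iterate keeps moving in the direction $(1,\theta)$. Hence $\|g^t\|\ge2$ for every $t\ge t_1$.

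*Step 5: check the initial gap.* For $k=1,2$ we have $f_k(v)\ge-2v$ and $f_k\ge-2(X+5R)$. Since $4X=\mu s^{t_0}$,
$$F\ge-\mu\min\{s,s^{t_0}\}+p(s)-20R\ge-\mu s^{t_0}+p(s^n)-20R.$$
The second inequality holds because $p'\le\mu$ and $p$ is constant beyond $s^n$. By (3) and (4),
$$-\inf F\le\mu(s^{t_0}-s^n)+10\mu Rn+20R\le8j_{\max}A+O(\sigma)\le D.$$

Every tuning thus needs $\Omega(D\sigma^2)$ rounds on some instance. Undoing the rescaling replaces $D$ by $LD/\epsilon^2$ and $\sigma$ by $\sigma/\epsilon$, which completes the proof of Theorem 1. ∎
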